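\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\atlr}{RB$\pm$ATL}
\newcommand{\atlu}{RB$\pm$ATL$_{\mathcal U}$}
\newcommand{\nat}{\mathbb N}
\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\U}{\,\mathcal U\,}
\newcommand{\inc}{\mathrel{+{=}}}
\newcommand{\dec}{\mathrel{-{=}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\lp}{\mathbf{loop}\ }
\newcommand{\chk}{\mathbf{check}\ }
\newcommand{\add}{\mathbf{add}\ }
\newcommand{\pr}[1]{\textup{\textsc{#1}}}

\begin{document}

\title{Model-Checking Until in Resource-Bounded ATL:\\
Unconditional Lower Bounds in the Number of Resources}
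\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logic \atlr{} describes what coalitions can achieve when actions produce
and consume resources. For explicit models with unary costs and a fixed number
$r$ of resources, it can be model-checked in polynomial time. We ask how small
the degree of the polynomial can be. We prove, with no complexity assumption,
that it is $\Omega(2^{3r/4})$, even for two agents, costs in $\{-1,0,1\}$ and
one until formula with bound zero. The main construction obtains three
squarings from four resources. For the fragment in which the always operator
has no finite bounds, we show that the optimal degree is $\Theta(h(r))$, where
$h(r)$ is the worst-case exponent of the number of steps needed to enforce a
goal. Hence the standard backward algorithm is optimal for this fragment up to
an absolute constant factor in the degree. We prove
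$2^{\fl{3r/4}}\le h(r)\le 2^r$, with $h(r)=2^r$ for $r\le2$. The exact growth
of $h$ is left open.
\end{abstract}

\section{Introduction}

Alternating-time temporal logic (ATL) \cite{AHK} is a language for stating
which outcomes a group of agents can enforce. Alechina, Logan, Nguyen and
Raimondi \cite{ALNR} studied its extension \atlr, in which actions produce and
consume $r$ kinds of resources and a coalition must never overdraw its budget.
They proved that model checking is decidable, and that it is EXPSPACE-hard
already for until formulas. For models without production they gave the time
bound $O(|\phi|^r\times m)$, where $m$ is the number of transitions and the
bounds in $\phi$ are in unary. Without production, then, the degree of the
running time grows at most linearly with $r$.

In this paper, we ask how the degree has to grow when production is allowed. We
concentrate on the until operator. The relevant combinatorial quantity is the
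number of steps that a coalition needs to enforce its goal when it plays as
fast as possible. In games of size $m$ with unit costs, the worst case is
polynomial in $m$, and we call its degree $h(r)$ the \emph{horizon exponent}.
We prove two lower bounds. The first is $h(r)\ge2^{\fl{3r/4}}$, to be compared
with the upper bound $2^r$. The second is that every deterministic
model-checking algorithm has degree $\Omega(h(r))$, whatever the true value of
$h(r)$ is. For unary costs and formulas whose always operators have no finite
bounds, this is matched by an algorithm of degree $O(h(r))$.

A good deal has been learnt since \cite{ALNR}. Alechina, Bulling, Demri and
Logan \cite{ABDL} showed that model checking \atlr{} is 2EXPTIME-complete,
using results on alternating vector addition systems \cite{CS} and energy games
\cite{JLS}. The algorithm of \cite{JLS} has degree $2^{O(r\log r)}$. Fragments
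with few agents and resources are studied in \cite{BD}. Until formulas
correspond to coverability. For vector addition systems, K\"unnemann,
Mazowiecki, Sch\"utze, Sinclair-Banks and W\k{e}grzycki \cite{KMSSW} lowered
Rackoff's degree $2^{O(r\log r)}$ \cite{Rackoff} to $2^{O(r)}$, and excluded
degree $2^{o(r)}$ under the Exponential Time Hypothesis. Schmitz and Sch\"utze
\cite{SS} proved the same upper bound for the backward algorithm, and observed
that it extends to alternating systems. These are the results closest to ours.
They place the degree at $2^{\Theta(r)}$, and so determine it only up to a
constant \emph{power}. We characterise it up to a constant \emph{factor}.

The known exponential lower bounds on the degree go back to Lipton
\cite{Lipton}, whose construction repeatedly squares the range of a counter. In
the presentation of \cite{Esparza}, each squaring takes six resources. Even a
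construction that spent only one counter and its complement on each squaring
would give just $2^{r/2}$. We obtain three squarings from four resources. Two
of the four take part in the counting and, at the same time, serve as work
space for testing the other two. Prices that vary with the amount held make it
unprofitable to tamper with this work space. The construction needs an
opponent, and we claim nothing new for ordinary Petri nets.

Section~\ref{sec:syntax} recalls the logic and defines the exponents.
Section~\ref{sec:mc} analyses the backward algorithm. Section~\ref{sec:lower}
contains the construction, and Section~\ref{sec:opt} the lower bound for all
algorithms. In Section~\ref{sec:comp} we relate the results to the other logics
considered in \cite{ALNR}.

\section{Syntax and Semantics of \atlr}\label{sec:syntax}

We use the definitions of \cite{ALNR}. Formulas are given by
\[
\phi,\psi::=p\mid\neg\phi\mid\phi\lor\psi\mid\co{A^b}{\bigcirc}\phi\mid
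\co{A^b}\Box\phi\mid\co{A^b}\phi\U\psi,
\]
where $p$ is a proposition, $A$ is a set of agents and
$b\in(\nat\cup\{\infty\})^r$. We write \atlu{} for the fragment in which $\Box$
occurs only with the bound $(\infty,\dots,\infty)$.

A model $M$ is a finite concurrent game structure in which each action of each
agent at each state has a cost in $\mathbb Z^r$. Negative costs stand for
production. An action $\mathit{idle}$ of cost $\bar0$ is always available. The
cost of a joint action of $A$ is the sum of the costs for the members of $A$. A
strategy for $A$ maps finite sequences of states to joint actions. It is a
\emph{$b$-strategy} if every prefix of every computation consistent with it
costs $A$ at most $b$. Then $M,s\models\co{A^b}\gamma$ iff $A$ has a
$b$-strategy all of whose computations from $s$ satisfy $\gamma$.

The size $n$ of a model-checking instance is measured with the transition
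function given as a table, costs in unary and bounds in binary.

\begin{definition}
Let $\tau(r)$ be the infimum of all $c\ge1$ such that a deterministic
multi-tape Turing machine model-checks \atlu{} with $r$ resources in time
$O(n^c)$. Let $\tau_0(r)$ be the same infimum for instances with two agents,
costs in $\{-1,0,1\}^r$ and the formula $\co{\{1\}^{\bar0}}\top\U p$.
\end{definition}

Clearly $\tau_0(r)\le\tau(r)$. The machine and the constant in $O(n^c)$ may
depend on $r$. In contrast, whenever we say that a construction takes
polynomial time, the degree is independent of $r$.

It is convenient to work with turn-based games.

\begin{definition}
A \emph{game} with $r$ resources is a finite directed multigraph whose edges
are labelled by \emph{effects} in $\mathbb Z^r$. Each state belongs to the
proponent or to the opponent, every opponent state has an outgoing edge, and
some states are \emph{targets}. The \emph{size} of a game is its number of
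states and edges. It is an \emph{$N$-game} if every effect lies in
$\{-1,0,1\}^r$ or in $\{-N,0,N\}^r$.
\end{definition}

A configuration is a pair $(q,v)$ of a state and a vector $v\in\nat^r$. The
owner of $q$ chooses an edge, and its effect is added to $v$. The proponent
loses at once if a component becomes negative. Otherwise she wins iff a target
is reached, at which point the play stops. The \emph{rank} of $(q,v)$ is the
least number of steps within which she can force a win. By K\"onig's lemma, she
has a winning strategy iff the rank is finite, and we then call $(q,v)$
\emph{winning}. Increasing $v$ cannot increase the rank.

An edge can be \emph{split} into a path through new proponent states with the
same total effect, performing all increments before all decrements. This does
not change which configurations of the original game are winning. In
particular, an $N$-game of size $m$ can be turned into a $1$-game of size
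$O(Nm)$. The following correspondence is a variant of the one in \cite{ABDL}.

\begin{proposition}\label{prop:games}
The following can be computed in polynomial time.
\begin{enumerate}
\item[(a)] From $M$, $A$, $b$ and the sets of states satisfying $\phi$ and
$\psi$: a $1$-game with $r$ resources and at most two edges from each opponent
state, and a vector $v$, such that for all states $s$ of $M$,
$M,s\models\co{A^b}\phi\U\psi$ iff $(s,v)$ is winning.
\item[(b)] From a $1$-game with $r$ resources: a two-agent model $M$ with costs
in $\{-1,0,1\}^r$ such that $(q,v)$ is winning iff
$M,q\models\co{\{1\}^v}\top\U p$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The states of $M$ belong to the proponent, and those satisfying $\psi$ are
the targets. From a state satisfying $\phi\land\neg\psi$ there is an edge for
each joint action of $A$, whose effect is minus its cost. This edge leads to a
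binary tree of opponent states that selects an outcome of the action. Other
states of $M$ have no outgoing edges. If $b_i=\infty$, set $v_i$ and all
effects on resource $i$ to $0$; otherwise let $v_i=b_i$. Finally, split the
edges.

(b) Insert a proponent state into each opponent edge, with the effect on the
second half. Agent~1 is the proponent and agent~2 the opponent. The owner of a
state has one action for each outgoing edge, whose cost is minus its effect,
and the other agent can only idle. If agent~1 idles at her own state, the play
moves to a sink. If agent~2 idles at his own state, one fixed outgoing edge is
taken. The proposition $p$ holds exactly at the targets.

In both cases a strategy witnessing the formula is winning in the game.
Conversely, a winning strategy can be followed in the model, since the
coalition can reconstruct its own moves from the sequence of states. It
respects the bound if we let it idle after a target has been reached, and on
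all histories that it does not generate from the given state.
\end{proof}

\begin{definition}
Let $H_r(m)$ be the supremum of the finite ranks in $1$-games of size at most
$m$ with $r$ resources. The \emph{horizon exponent} is
\[
h(r)=\limsup_{m\to\infty}\frac{\log(H_r(m)+1)}{\log m}.
\]
\end{definition}

The function $h$ is non-decreasing, and a path shows that $h(0)\ge1$. As an
example with one resource, take a cycle of $N$ edges that produces one unit,
and a path from the cycle to the target that consumes $N$ units. Starting with
nothing, the proponent needs more than $N^2$ steps. Hence $h(1)\ge2$.

\section{Model Checking \atlu}\label{sec:mc}

This section establishes the upper bounds against which the lower bounds will
be measured.

\begin{theorem}\label{thm:upper}
For all $r$, we have $h(r)\le1+\sum_{j<r}h(j)\le2^r$. Moreover,
$\tau(r)\le\kappa\,(1+\sum_{j<r}h(j))$ for an absolute constant $\kappa$.
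\end{theorem}

The algorithm is the standard backward computation of minimal elements (see
\cite{LS}), and the analysis is the thinness argument of \cite{KMSSW,SS}. We
include it because we need the bounds in terms of the true values $H_j(m)$.

Fix a $1$-game $G$ of size at most $m$ with $r$ resources. Let $U_t$ be the set
of configurations of rank at most $t$. Configurations with the same state are
ordered componentwise, and $U_t$ is upward closed. A configuration at a
non-target state is in $U_{t+1}$ iff some edge (at a proponent state) or every
edge (at an opponent state) leads into $U_t$. So, when opponent states have at
most two edges, Algorithm~\ref{alg} holds the minimal elements of $U_t$ after
$t$ rounds. In the algorithm, $\max$ is componentwise and $\min$ returns the
minimal elements of a set.

\begin{algorithm}[h]
\caption{Computing the minimal winning vectors}\label{alg}
\begin{algorithmic}
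\Function{minimal-bounds}{$G$}
\State $B(q)\gets\{\bar0\}$ for targets $q$, and $B(q)\gets\emptyset$ for other states
\Repeat
  \For{each edge $\eta$, with effect $a$ and destination $q'$}
    \State $P(\eta)\gets\{\max(u-a,\bar0)\mid u\in B(q')\}$
  \EndFor
  \For{each non-target proponent state $q$}
    \State $B(q)\gets\min\bigcup\{P(\eta)\mid \eta\text{ leaves }q\}$
  \EndFor
  \For{each non-target opponent state $q$, with edges $\eta,\eta'$ (possibly equal)}
    \State $B(q)\gets\min\{\max(u,u')\mid u\in P(\eta),\ u'\in P(\eta')\}$
  \EndFor
\Until{$B$ is unchanged}
\State \Return $B$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:thin}
If $(q,v)$ is minimal in some $U_t$, then for $1\le j\le r$ the $j$th smallest
component of $v$ is at most $H_{j-1}(m)$.
\end{lemma}

\begin{proof}
Assume that $v_1\le\dots\le v_r$ and $v_j>H_{j-1}(m)$. Delete resources
$j,\dots,r$ from $G$. In the resulting game, $(q,(v_1,\dots,v_{j-1}))$ has some
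rank $t'\le t$, and $t'\le H_{j-1}(m)$ by definition. A strategy that wins in
$t'$ steps uses at most $t'$ units of each deleted resource. It therefore wins
in $G$ within $t$ steps even if $v_j$ is lowered by one. This contradicts
minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:thin}, the number of configurations that are minimal in at
least one $U_t$ is at most
\[
Z=m\cdot r!\cdot\prod_{j<r}(H_j(m)+1).
\]
Suppose that some configuration has finite rank $T$. Since $U_t$ determines
$U_{t+1}$, we have $\emptyset\ne U_0\subsetneq\dots\subsetneq U_T$. Each of
these sets has a minimal element that lies in none of the earlier ones. Hence
$H_r(m)+1\le Z$. This gives the first inequality, and the second follows by
induction on $r$.

Algorithm~\ref{alg} stops after at most $Z+1$ rounds, each of which takes time
polynomial in $Z$. To check a formula, label the states with its subformulas in
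order of increasing size. For until formulas use
Proposition~\ref{prop:games}(a) and Algorithm~\ref{alg}. All other cases of
\atlu{} take polynomial time, as in \cite{ALNR}.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Theorem~\ref{thm:upper} allows each resource to square the horizon. We now show
that three quarters of these squarings can be realised.

\begin{theorem}\label{thm:horizon}
For all $k\ge0$, we have $h(4k)\ge8^k$ and $h(4k+2)\ge4\cdot8^k$. Consequently
$h(r)\ge2^{\fl{3r/4}}$ for all $r$, and $h(r)=2^r$ for $r\le2$.
\end{theorem}

\subsection{Programs with checks}

We describe games by programs. A program is built from updates of resources,
sequencing, choice ($\mathbf{or}$), and two further commands. The command
$\lp\{P\}$ repeats $P$ any number of times, possibly zero. In the command
$\chk T$, the \emph{test} $T$ is a game with a designated initial state.

All control points belong to the proponent, except that $\chk T$ is an opponent
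state with two edges of effect $\bar0$. One continues the program. The other
enters a copy of $T$, from which there is no return. When a program is used as
a test, or as a whole game, its exit is a target.

A \emph{run} is a path from the entry of a program to its exit that enters no
test. It is \emph{valid} if all resources stay non-negative and, at every
$\chk T$, the current vector is winning at the initial state of $T$.

\begin{lemma}\label{lem:check}
The game of a program is won from a vector $v$ iff the program has a valid run
from $v$. The rank is then at least the length of a shortest valid run.
\end{lemma}

\begin{proof}
The proponent can follow a valid run and win any test that the opponent enters.
Conversely, let a winning strategy play against the opponent who enters no
test. The play is a run. It is valid, since otherwise either a resource becomes
negative or the opponent could win by entering a test.
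\end{proof}

\subsection{Three squarings from four resources}

Fix $N\ge1$ and a vector $a\in\{-1,0,1\}^r$ over $r$ \emph{old} resources. We
give a program of constant length, with updates of size $O(N)$, that adds
exactly $225N^8a$ to the old resources. It uses four new resources
$x,y,z,z'$.

One unit of $x$ can be exchanged for $N$ units of $y$, in either direction:
\[
\pr{up}:\ x\inc1,\ y\dec N\qquad
\pr{down}:\ x\dec1,\ y\inc N\qquad
\pr{mix}:\ \lp\{\pr{up}\ \mathbf{or}\ \pr{down}\}.
\]
These commands preserve the \emph{excess}
\[
e=Nx+y-16N^2 .
\]
Since $x+\fl{y/N}=16N+\fl{e/N}$, the command \pr{mix} can give $x$ exactly the
values from $0$ to $16N+\fl{e/N}$.

The programs are shown in Figure~\ref{fig}. Think of $z$ and $z'$ as money. In
\pr{cycle}, the proponent buys $N^2$ units of excess, receives $2N^2$ more as a
gift, and sells all of them. Each price is of order $N^2$ and is measured by a
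sweep of $x$, so it depends on the current excess. The constants are chosen so
that she exactly breaks even. The test \pr{total} verifies that she has done
so. It uses $x$ and $y$ as work space, and so it is easier to pass if she keeps
some excess. However, a unit of excess saves her less in the test than she
would have received by selling it.

\begin{figure}[t]
\[
\begin{array}{ll}
\pr{low}: & \lp\{x\inc2,\ y\dec N\};\ \ x\dec32N\\[2mm]
\pr{buy}(w,c,\beta,a): & \lp\{\\
 & \qquad\pr{mix};\ \ \chk\pr{low};\\
 & \qquad\lp\{\pr{up};\ w\dec cN;\ \add Na\};\\
 & \qquad x\dec16N-1;\ \ x\inc16N-1;\ \ y\inc1\ \};\\
 & \pr{mix};\ \ x\dec(16+\beta)N;\ \ x\inc(16+\beta)N\\[2mm]
\pr{sell}: & \lp\{\pr{mix};\ \ y\dec1;\ \ \lp\{\pr{up};\ z\inc2N\};\ \ z\inc N\}\\[2mm]
\pr{total}: & \lp\{z'\dec1,\ z\inc1\};\ \ \pr{buy}(z,2,6,\bar0)\\[2mm]
\pr{cycle}(a): & \pr{buy}(z,7,1,a);\ \ x\inc2N;\ \ \pr{sell};\ \ \chk\pr{total}\\[2mm]
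\pr{big}(a): & \lp\{z\dec1,\ z'\inc1;\ \ \pr{cycle}(a)\};\ \ \chk\pr{buy}(z',1,1,\bar0);\\
 & \lp\{z'\dec1,\ z\inc1\};\ \ \chk\pr{buy}(z,2,6,\bar0)
\end{array}
\]
\caption{The programs. Here $w$ is $z$ or $z'$, and $\add Na$ adds the vector
$Na$ to the old resources.}\label{fig}
\end{figure}

The tests do not involve the old resources, and each old resource changes
monotonically along a run. So a run keeps the old resources non-negative iff
their final values are non-negative. In
Lemmas~\ref{lem:buy}--\ref{lem:big} we disregard this condition.

Put
\[
f(i)=16N-1-2\fl{i/N},\qquad g(i)=N\,(32N+2\fl{i/N}+1).
\]
From $\sum_{s<k}(2s+1)=k^2$ we obtain, for every positive integer $\beta$,
\begin{equation}\label{eq:sums}
\sum_{0\le i<\beta N^2}f(i)=\beta(16-\beta)N^3,\qquad
\sum_{0\le i<3N^2}g(i)=105N^4 .
\end{equation}

\begin{lemma}\label{lem:buy}
Let $c\ge1$ and $1\le\beta\le6$ be integers.
\begin{enumerate}
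\item[(a)] A valid run of $\pr{buy}(w,c,\beta,a)$ starts with $e\ge0$ and ends
with $e\ge\beta N^2$. Each iteration of the outer loop raises $e$ by one. If it
starts with $e=i$, it executes the inner loop at least $f(i)$ times.
\item[(b)] From $e=0$, there is a valid run iff $w\ge c\beta(16-\beta)N^4$. In
that case there is one that spends exactly this amount and ends with
$e=\beta N^2$.
\item[(c)] If \pr{total} is won, then $e\ge0$ and $z+z'+32N^2e\ge120N^4$. It is
won if $e=0$ and $z+z'=120N^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The test \pr{low} is won iff $x+2\fl{y/N}\ge32N$, that is, iff
$x\le2\fl{e/N}$. In particular, it requires $e\ge0$. In an iteration that
starts with $e=i$, the inner loop must raise $x$ from at most $2\fl{i/N}$ to at
least $16N-1$. The only net change of $e$ comes from $y\inc1$. The last line
can be executed iff $e\ge\beta N^2$, so the run starts with $e\ge0$ also when
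there is no iteration.

(b) Necessity follows from (a) and (\ref{eq:sums}). For
$0\le i<\beta N^2$ we have $0\le2\fl{i/N}\le16N-1\le16N+\fl{i/N}$. So the
proponent can mix to $x=2\fl{i/N}$ and execute the inner loop exactly $f(i)$
times. Doing this for each such $i$ gives the required run.

(c) By (a), $e\ge0$ and $z+z'\ge2N\sum_{e\le i<6N^2}f(i)$. By (\ref{eq:sums}),
the sum over $0\le i<6N^2$ is $60N^3$. At most $e$ of its terms are missing,
and each is at most $16N$. This proves the inequality. The last statement
follows from (b).
\end{proof}

\begin{lemma}\label{lem:cycle}
Suppose that $e=0$ and $z+z'=120N^4$. Then $\pr{cycle}(a)$ has a valid run iff
$z\ge105N^4$. Every valid run restores $e$, $z$ and $z'$, and adds exactly
$15N^4a$ to the old resources.
\end{lemma}

\begin{proof}
Consider a valid run. Let $P$ be the amount of $z$ paid in \pr{buy}, and $R$
the amount received in \pr{sell}.

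By Lemma~\ref{lem:buy}(a), \pr{buy} ends with excess $N^2+t$ for some $t\ge0$.
If $t\ge N^2$, then (\ref{eq:sums}) with $\beta=2$ gives
$P\ge7\cdot28N^4>120N^4\ge z$, which is impossible. So $t<N^2$. Since
$f(i)\ge12N$ for $i<2N^2$,
\begin{equation}\label{eq:pay}
P\ge105N^4+84N^2t .
\end{equation}

After $x\inc2N$, the excess is $3N^2+t<4N^2$. Let $e'$ be the excess after
\pr{sell}. By Lemma~\ref{lem:buy}(c), $e'\ge0$. The iteration of \pr{sell} that
lowers the excess from $i+1$ to $i$ executes its inner loop at most
$16N+\fl{i/N}$ times, so it yields at most $g(i)$. For $0\le i<4N^2$ we have
$32N^2+N\le g(i)\le40N^2$. Therefore
\begin{equation}\label{eq:get}
R\le\sum_{e'\le i<3N^2+t}g(i)\le105N^4+40N^2t-(32N^2+N)e' .
\end{equation}
At the final check, $z+z'=120N^4-P+R$. Lemma~\ref{lem:buy}(c), (\ref{eq:pay})
and (\ref{eq:get}) give
\[
0\le R-P+32N^2e'\le-44N^2t-Ne' .
\]
Hence $t=e'=0$ and $P=R=105N^4$. So $e$ and $z$ are restored, $z'$ is
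untouched, and initially $z\ge P=105N^4$. The inner loop of \pr{buy} was
executed $P/(7N)=15N^3$ times in total, which adds $15N^4a$.

Conversely, let $z\ge105N^4$. Run \pr{buy} as in Lemma~\ref{lem:buy}(b). Then
perform $3N^2$ iterations of \pr{sell}, each time mixing to $x=0$ and executing
the inner loop as often as possible. The iteration from $i+1$ to $i$ yields
exactly $g(i)$. By (\ref{eq:sums}), $z$ is restored. Also $e=0$, so \pr{total}
is won.
\end{proof}

Call the values of the new resources \emph{ready} if $e=0$, $z=120N^4$ and
$z'=0$. For example, $(x,y,z,z')=(0,16N^2,120N^4,0)$ is ready.

\begin{lemma}\label{lem:big}
From ready values, $\pr{big}(a)$ has a valid run. Every valid run ends with
ready values and adds exactly $225N^8a$ to the old resources.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cycle} and induction, the $j$th iteration of the first loop
enters \pr{cycle} with $e=0$, $z=120N^4-j$ and $z'=j$. It can be completed iff
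$j\le15N^4$. By Lemma~\ref{lem:buy}(b), the check after the loop holds iff
$z'\ge15N^4$. So there are exactly $15N^4$ iterations, each adding $15N^4a$.
Again by Lemma~\ref{lem:buy}(b), the last check holds iff $z\ge120N^4$, that
is, iff the second loop has emptied $z'$.
\end{proof}

We can now take the eighth root of the large effects of a game.

\begin{lemma}\label{lem:root}
There is an absolute constant $C$ with the following property. For every
$225N^8$-game $G$ of size $m$ with $r$ resources, there is an $N$-game $G'$ of
size at most $Cm$ with $r+4$ resources such that, for every configuration
$(q,v)$ of $G$ and all ready values $u$, $(q,v)$ is winning in $G$ iff
$(q,(v,u))$ is winning in $G'$.
\end{lemma}

\begin{proof}
Replace each edge of effect $225N^8a$ by an edge of effect $\bar0$ followed by
a fresh copy of $\pr{big}(a)$. All copies use the same four new resources. Each
update in Figure~\ref{fig} splits into a bounded number of edges of an
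$N$-game, which gives the size bound.

Given a winning strategy in $G$, the proponent follows it in $G'$ and crosses
each copy by a valid run. This is possible by Lemma~\ref{lem:big}, because the
replaced edge leaves the old resources non-negative. If the opponent enters a
test, she wins there.

Conversely, fix a winning strategy in $G'$, and consider the plays in which the
opponent enters none of the new tests. When such a play enters a copy of
$\pr{big}(a)$, it must reach the exit, since there is no target on the way. The
run is valid, since the opponent could have entered any of its tests. By
Lemma~\ref{lem:big} and induction along the play, the run has the effect of the
replaced edge and ends with ready values. Contracting these runs to single
edges gives a winning strategy in $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Say that a game has \emph{threshold} $K$ if, for some state, some resource $w$
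and some fixed values of the other resources, the configuration is winning iff
$w\ge K$. If a $1$-game of size $m$ with $r+1$ resources has threshold $K$,
then $K\le H_r(m)$. Indeed, after deleting $w$ the configuration has some rank
$t\le H_r(m)$, and $t$ units of $w$ suffice to play the same strategy.

Fix $k$. Given $N_0\ge1$, let $N_{i+1}=225N_i^8$, so that $N_k\ge N_0^{8^k}$.
Take an $N_k$-game of constant size with $d+1$ resources and threshold $K$.
Apply Lemma~\ref{lem:root} $k$ times and then split the edges. The result is a
$1$-game of size $O(C^kN_0)$ with $4k+d+1$ resources and the same threshold.

A single edge consuming $N_k$ units has $d=0$ and $K=N_k$. Letting $N_0$ grow,
we get $h(4k)\ge8^k$. The game $\pr{buy}(z,1,1,\bar0)$ for $N=N_k$ uses only
$x$, $y$ and $z$, so it has $d=2$. By Lemma~\ref{lem:buy}(b), it has threshold
$15N_k^4$. This gives $h(4k+2)\ge4\cdot8^k$. The remaining claims follow from
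the monotonicity of $h$, the example in Section~\ref{sec:syntax} and
Theorem~\ref{thm:upper}.
\end{proof}

\section{Optimality}\label{sec:opt}

A large horizon makes Algorithm~\ref{alg} slow. In this section we show that it
makes every algorithm slow.

\begin{theorem}\label{thm:opt}
There are absolute constants $c_1,c_2>0$ such that for all $r\ge1$,
\[
c_1\,h(r)\le\tau_0(r)\le\tau(r)\le c_2\,h(r).
\]
\end{theorem}

We do not know which games attain $H_r(m)$, so we use them as black boxes. Let
$G$ be a $1$-game with $r$ resources, and let $(q,v)$ have finite rank $K$. We
may assume that all components of $v$ are at most $K$, since lowering larger
ones to $K$ preserves the rank. For a new resource $w$, let $G_w$ be $G$ with
initial state $q$, where every edge also consumes one unit of $w$. Then
\begin{equation}\label{eq:test}
\text{if the resources of $G$ have values $v$, the test $G_w$ is won iff }w\ge K.
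\end{equation}

We first show that a bounded number of extra resources changes $h$ by a bounded
factor.

\begin{lemma}\label{lem:growth}
For all $r$, we have $h(r+3)\ge2h(r)$ and
$h(r+1)\le1+\sum_{j\le r}h(j)\le7h(r)$.
\end{lemma}

\begin{proof}
Choose $G$ of size at most $m$ and $(q,v)$ with $K=H_r(m)$. Add resources
$w,w',y$ with initial values $K,0,0$. For $d\in\{0,1\}$, let $\pr{pass}(d)$ be
\[
\lp\{w\dec1,\ w'\inc1,\ y\dec d\};\ \ \chk G_{w'};\ \
\lp\{w'\dec1,\ w\inc1\};\ \ \chk G_w .
\]
By (\ref{eq:test}), a valid run from $(w,w')=(K,0)$ executes each loop exactly
$K$ times. So the program
\[
\lp\{\pr{pass}(0);\ y\inc1\};\ \ \pr{pass}(1)
\]
has a valid run, and every valid run executes $\pr{pass}(0)$ at least $K$
times. The program is a $1$-game of size $O(m)$. By Lemma~\ref{lem:check}, its
initial configuration has finite rank at least $K^2$. Hence $h(r+3)\ge2h(r)$.

It follows that $h(j)\le2^{-i}h(r)$ whenever $j\le r-3i$, and so
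$\sum_{j\le r}h(j)\le6h(r)$. Now use Theorem~\ref{thm:upper} and $h(r)\ge1$.
\end{proof}

Next we use $G_w$ to simulate a Turing machine, by the backward tableau game of
Chandra, Kozen and Stockmeyer \cite{CKS}. Our one-tape machines are
deterministic. Their cells are numbered from $0$, cell $0$ holds a marker
$\triangleright$ and is never visited, and the head starts at cell $1$.

\begin{lemma}\label{lem:sim}
Let a $1$-game $G$ with $r$ resources, a configuration $(q,v)$, a number $K$, a
one-tape machine $E$ and a word $X$ be given, with $v$ and $K$ in binary. One
can compute in polynomial time a $1$-game $\Gamma$ with $r+5$ resources and a
state $q_0$ with the following property. If $(q,v)$ has rank $K$ and $E$ halts
on $X$ within $(K-1)/2$ steps, then $(q_0,\bar0)$ is winning iff $E$ accepts
$X$.
\end{lemma}

\begin{proof}
Let $T(t,i)$ be the content of cell $i$ after $t$ steps, including the control
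state if the head is there. A halted machine stays as it is. Then
$T(t,0)=\triangleright$, and $T(0,i)$ is blank for $i>\ell=|X|+1$. For
$t,i\ge1$,
\[
T(t,i)=\Delta(T(t-1,i-1),T(t-1,i),T(t-1,i+1))
\]
for a table $\Delta$ computable from $E$ in polynomial time.

We add three resources $t,i,w$. Until $G_w$ is entered, units are only moved
between them, their sum is $K$, and the resources of $G$ have values $v$. By
(\ref{eq:test}), entering $G_w$ wins iff $t=i=0$. For each symbol $\sigma$
there is a proponent state $[\sigma]$, with the following options.
\begin{enumerate}
\item If $\sigma=\triangleright$, move any number of units from $t$ to $w$ and
enter $G_w$. This can win iff $i=0$.
\item Choose $j\le\ell$ with $T(0,j)=\sigma$, move $j$ units from $i$ to $w$
and enter $G_w$. This wins iff $t=0$ and $i=j$.
\item If $\sigma$ is blank, move more than $\ell$ units from $i$ to $w$ and
enter $G_w$. This can win iff $t=0$ and $i>\ell$.
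\item Choose $\sigma_0,\sigma_1,\sigma_2$ with
$\Delta(\sigma_0,\sigma_1,\sigma_2)=\sigma$, and move one unit from each of $t$
and $i$ to $w$. This requires $t,i\ge1$. The opponent chooses $d\in\{0,1,2\}$.
Then $d$ units move from $w$ to $i$, and play continues at $[\sigma_d]$.
\end{enumerate}
By induction on $t$, the proponent wins from $[\sigma]$ iff $T(t,i)=\sigma$.

Add a state $q_1$ at which she moves any amounts from $w$ to $t$ and to $i$,
and then chooses $[\sigma]$ for a symbol $\sigma$ containing the accepting
state. Let $u$ be the vector consisting of $v$ and $(t,i,w)=(0,0,K)$. Then
$(q_1,u)$ is winning iff some $T(t,i)$ with $t+i\le K$ is accepting. After $t$
steps the head is at a cell $i\le t+1$. So, under the assumption on the running
time, this holds iff $E$ accepts $X$.

It remains to produce $u$ from $\bar0$. We use the usual weak doubling of Petri
nets (see, e.g., \cite{MM}). Write $u=\sum_{j<L}2^ju_j$, where each $u_j$ has
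entries in $\{0,1\}$. Take two more resources $s_0,s_1$, with indices read
modulo~$2$. From $q_0$, execute $s_0\inc1$, then for $j=0,\dots,L-1$ execute
\[
\lp\{s_j\dec1,\ s_{j+1}\inc2,\ \add u_j\},
\]
and go to $q_1$. By induction, $s_0+s_1\le2^j$ before loop $j$, so this loop is
executed at most $2^j$ times. All these maxima can be attained together. Thus
the proponent can produce $u$, and whatever she produces is at most $u$. Hence
$(q_0,\bar0)$ is winning iff $(q_1,u)$ is. Splitting the edges gives $\Gamma$.
\end{proof}

Unconditional polynomial lower bounds for games are usually derived from the
time hierarchy theorem \cite{HS}, as in \cite{AIK}. That route would require an
efficient construction of the extremal games $G$. We avoid this by
diagonalising directly, with $G$ as part of the input.

\begin{lemma}\label{lem:diag}
There is an absolute constant $\kappa'$ such that
$h(r)\le\kappa'\,\tau_0(r+5)$ for all $r$.
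\end{lemma}

\begin{proof}
Fix $r$, and suppose that the instances defining $\tau_0(r+5)$ can be decided
in time $O(n^c)$, where $c\ge1$. Let $D$ be the following machine. On an input
$X$ that encodes a tuple $(G,q,v,K,E)$, it applies Lemma~\ref{lem:sim} to this
tuple and to the word $X$ itself. It converts $\Gamma$ to a model by
Proposition~\ref{prop:games}(b), and uses the assumed algorithm to decide
whether $(q_0,\bar0)$ is winning. It accepts iff the answer is no. Both
constructions take polynomial time, and passing to one tape at most squares the
running time. So we may take $D$ to be a one-tape machine with running time
$O(|X|^{\lambda c})$, for an absolute constant $\lambda$.

For each $m$, choose $G$ of size at most $m$ and $(q,v)$ of rank $K=H_r(m)$,
with all components of $v$ at most $K$. Let $X$ encode $(G,q,v,K,D)$. By
Theorem~\ref{thm:upper}, $\log(K+1)=O(\log m)$. So $|X|=O(m\log m)$, and
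$|X|\le m^2$ for large $m$.

Suppose that $D$ halts on $X$ within $(K-1)/2$ steps. By Lemma~\ref{lem:sim},
$D$ accepts $X$ iff $(q_0,\bar0)$ is winning. By construction, $D$ accepts $X$
iff it is not. This contradiction shows that $(K-1)/2$ is less than the running
time of $D$ on $X$. Hence $H_r(m)=O(m^{2\lambda c})$, and $h(r)\le2\lambda c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Theorem~\ref{thm:upper} and Lemma~\ref{lem:growth} give
$\tau(r)\le7\kappa\,h(r)$. For $r\ge5$, Lemmas~\ref{lem:growth}
and~\ref{lem:diag} give $h(r)\le7^5h(r-5)\le7^5\kappa'\tau_0(r)$. For $r<5$, we
have $h(r)\le16\le16\,\tau_0(r)$.
\end{proof}

Together with Theorem~\ref{thm:horizon}, this yields an explicit bound.

\begin{corollary}\label{cor:main}
There is an $\varepsilon>0$ such that, for all sufficiently large $r$, no
deterministic algorithm decides $M,s\models\co{\{1\}^{\bar0}}\top\U p$ in time
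$O(n^{\varepsilon2^{3r/4}})$ on two-agent models with $r$ resources and costs
in $\{-1,0,1\}^r$.
\end{corollary}

The same exponent governs the minimal budgets themselves.

\begin{corollary}
Let $r\ge2$. Over $1$-games of size at most $m$ with $r$ resources, consider
the largest entry of a minimal winning vector, and the largest number of
minimal winning vectors at one state. The exponents of both quantities, defined
as for $h$, are $\Theta(h(r))$.
\end{corollary}

\begin{proof}
Both quantities are at most the number $Z$ in the proof of
Theorem~\ref{thm:upper}, whose exponent is at most $7h(r)$. By (\ref{eq:test})
and monotonicity, a minimal winning vector of $G_w$ below $(v,K)$ has last
entry $K$. Now put $\lp\{w'\dec1,\ w\inc1\}$ in front of $G_w$. For each
$0\le j\le K$, a minimal winning vector below $(v,j,K-j)$ ends in $(j,K-j)$. So
the two exponents are at least $h(r-1)$ and $h(r-2)$ respectively, and
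Lemma~\ref{lem:growth} applies.
\end{proof}

\section{Comparison with RB-ATL and RAL}\label{sec:comp}

The logic RB-ATL is \atlr{} without production. There, the formula
$\co{\{1\}^{\bar0}}\top\U p$ is an ordinary ATL formula on the model restricted
to the cost-free actions of agent~1. It can be checked in time of a degree
independent of $r$. Corollary~\ref{cor:main} shows that allowing single units
to be produced raises the degree for this formula to $\Omega(2^{3r/4})$. In
particular, the bound of \cite[Theorem~3]{ALNR} has no counterpart for \atlr{}
with a degree polynomial in $r$.

Two further logics are shown to have decidable model checking in \cite{ALNR},
both under finite semantics. They are \atlr-nt, which does not require
$\mathit{idle}$, and the proponent-restricted, resource-flat fragment
pr-rf-RAL$'$ of the Resource Agent Logic of \cite{BF}. The lower bound
$c_1h(r)$ holds for both. For \atlr-nt this is immediate, as it agrees with
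\atlr{} on models with $\mathit{idle}$ \cite[Lemma~7]{ALNR}. In pr-rf-RAL$'$,
costs depend only on the action, and the consumption of a step must be paid
before its production is received. In the models of
Proposition~\ref{prop:games}(b), every action other than $\mathit{idle}$ is an
edge and so determines its cost. Also, the coalition is a single agent, none of
whose actions both consumes and produces the same resource. The same steps are
therefore affordable in both logics, and the until formula with zero endowment
holds at the same states.

\section{Conclusion}

We have shown that model checking \atlr{} with $r$ resources needs time of
degree $\Omega(2^{3r/4})$, already for two agents and one until formula. For
\atlu{} on explicit models with unary costs, the optimal degree is
$\Theta(h(r))$, and the backward algorithm attains it up to a constant factor.
Any improvement of the degree $O(2^r)$ by more than a constant factor is
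therefore equivalent to a better bound on the length of optimal strategies.

We have not determined $h(r)$ for $r\ge3$, and the gap between $2^{3r/4}$ and
$2^r$ remains. Nor do we claim that the lower bound is tight for formulas with
a resource-bounded always operator.

\end{document}
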